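# Protecting Facilities over Many Stages: An Optimal Approximation Ratio without a Scenario Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

Medal, Pohl and Rossetti (2016) gave a $1-1/e$ guarantee for a two-stage problem in which protection changes the probability distribution of facility capacities. They left the multi-stage problem open. We prove that $1-1/e-\varepsilon$ is attainable over any number of stages, relative to the best fully adaptive policy, with budgets met on every sample path. Hazards may follow any exogenous process that can be simulated from a given history. Actions have unit cost, and their random effects have known laws. The model covers gradual protection with concave response when damage is temporary, and hardening or repair under monotone dynamics when damage lasts.

Let $\kappa$ be a known bound on the ratio of the largest possible utility to the optimal expected benefit of protection. With per-period budgets and fixed $\varepsilon$, the running time is polynomial in the horizon, the system size, the budget and $\kappa$. With one budget that may be spent at any time, the exponent depends only on $\varepsilon$, apart from an additive term $O(\log^*\kappa)$. Both results follow from a general theorem on multi-stage monotone submodular maximization. No polynomial-time algorithm has a better ratio unless NP = RP.

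**Keywords:** Facility protection; Multi-stage stochastic programming; Decision-dependent uncertainty; Submodularity

## 1 Introduction

This paper concerns a planner who protects a distribution system over time. It extends the probabilistic facility protection problem (PFPP) of Medal *et al.* (2016) in three ways: (1) Decisions are *sequential* and may respond to forecasts and observed damage. (2) Hazards may be *correlated* arbitrarily across facilities and periods. (3) Damage may *last*, so that decisions alter transition probabilities. We refer to the result as the multi-stage PFPP.

### 1.1 Background and Motivation

The ability to wait and react can account for nearly all the value of protection. Suppose that a storm will destroy one of $J$ equally valuable facilities, chosen uniformly, and that a forecast will name it in advance. If one facility can be hardened, the best plan fixed today obtains only $1/J$ of the benefit of waiting for the forecast.

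Capturing this value is expensive. The system has exponentially many states in $J$, and a scenario tree has exponentially many nodes in the horizon $T$. The question is whether the two-stage guarantee can be kept without paying either cost.

### 1.2 Related Literature

Work on protection with decision-dependent probabilities has mostly used two stages. Medal and Affar (2024) refine a partition of the capacity states. Bazotte *et al.* (2024) transform endogenous random variables into exogenous ones, a device that we use sequentially. Recent multi-stage models rely on scenario trees or Markov decision processes (Estrada-Garcia and Shen, 2026; Zhao *et al.*, 2026).

For general multi-stage programs, the standard sampling bounds are exponential in $T$ (Shapiro and Nemirovski, 2005). The approximation algorithms of Swamy and Shmoys (2012) are polynomial for a fixed number of stages. Adaptive submodular maximization permits many decisions, but requires independent outcomes (Asadpour and Nazerzadeh, 2016) or that observations never increase an action's expected benefit (Golovin and Krause, 2011). A forecast violates both conditions.

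The closest work in method is that of Chen and Goldberg (2018) on optimal stopping and Cetin *et al.* (2025) on online packing. They use nested simulation whose depth depends on the accuracy instead of the horizon, and we take that idea from them. Their objectives are linear, and their errors are measured against the scale of the payoffs. Our objective is submodular, and our error is relative to the optimum.

Several other ingredients are known:

- Repeated greedy sweeps appear in Streeter *et al.* (2009) and are related to the continuous greedy algorithm (Calinescu *et al.*, 2011). One sweep gives the factor $1/2$ of Fisher *et al.* (1978).
- Our potential combines exponential budget penalties (Young, 2001; Chekuri and Quanrud, 2019) with the increasing weights of Feldman (2021).
- Algorithm 1 is a threshold greedy rule (Badanidiyuru and Vondrák, 2014). It is motivated by martingale duality for optimal stopping (Rogers, 2002; Jamshidian, 2007) and by the logarithmic prophet inequality of Hill and Kertz (1983).

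To our knowledge, the best previous ratio for per-period budgets that avoids exponential dependence on $T$ is the $1/2$ given by one sweep. For a total budget we know of no previous constant ratio that avoids it.

### 1.3 Contributions

Under the assumptions of Section 2, we establish the following. (1) The multi-stage PFPP is exactly equivalent to a submodular problem with exogenous information. (2) For per-period budgets, such problems can be approximated within $1-1/e-\varepsilon$ by simulation nested to depth $O(1/\varepsilon)$. (3) For a total budget, depth $O(\varepsilon^{-2}\log(1/\varepsilon)+\log^*\kappa)$ suffices. Here $\log^*$ is the iterated logarithm, which is at most 5 for $\kappa\le 2^{65536}$. (4) Unless NP = RP, the ratio cannot be improved in polynomial time, and combining gradual protection with lasting damage rules out every constant ratio under per-period budgets.

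## 2 Problem Description and Model

Each period $t=1,\dots,T$ has four steps. The planner chooses actions, a hazard outcome $\psi_t$ occurs, capacities are realized, and the facilities serve demand. All outcomes are observed. The variable $\psi_t$ may include demands and forecasts, and $\psi_0$ is the initial information.

### 2.1 Mathematical Model

Let $\mathcal A_t$ be the set of at most $n$ actions available in period $t$, and let $\mathcal A$ be the disjoint union of these sets. A vector $z\in\mathbb Z_+^{\mathcal A}$ counts the actions taken. We write $z_t$ for its period-$t$ part, $|z|$ for the sum of its entries, and $\mathbf 1_e$ for the unit vector of action $e$. Budgets are integers and take one of two forms:

- **Per-period budgets:** $|z_t|\le b_t$ for every $t$. We put $b=\sum_t b_t$.
- **Total budget:** $|z|\le b$. We put $b_t=b$.

#### 2.1.1 Uncertainty

The hazard process is exogenous: given past hazards, future hazards are independent of past actions and damage. A simulator samples future hazards conditional on any hazard history.

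The capacity of a facility is the sum of the capacities of its components. Each component has one of three types.

1. **Gradual protection, temporary damage.** An action adds one permanent protection unit to a facility. In each period the component supplies a fixed capacity with probability $p_{ct}(y)$, and zero otherwise. Here $y$ is the facility's accumulated protection, and $p_{ct}$ is nondecreasing and concave.
2. **Hardening, lasting damage.** Capacity moves on a finite set of levels. An action is an attempt to harden the component permanently, and it succeeds with a given probability. The next level is stochastically nondecreasing in the current level and in the indicator of being hardened.
3. **Repair, lasting damage.** An action restores the component to its top level before the period's transition. The next level is stochastically nondecreasing in the current level.

All probabilities are known and may depend on $\psi_0,\dots,\psi_t$. Given the hazards, current states and actions, the components move independently. Repeating an action of type 2 or 3 within a period has no further effect. Identical type 1 components with $T=1$ give the binomial model of Medal *et al.* (2016).

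#### 2.1.2 Recourse

Given facility capacities $a$, the utility in period $t$ is

$$h_t(a)=\max\Big\{\sum_i\sum_{j=1}^{J+1}u_{ij}q_{ij}\;:\;\sum_i q_{ij}\le a_j\ (j\le J),\ \ \sum_{j=1}^{J+1}q_{ij}=d_i,\ \ q\ge0\Big\}.$$

Facility $J+1$ is an uncapacitated dummy. The utilities $u_{ij}\ge 0$ and demands $d_i\ge 0$ may depend on $t$ and the hazard history.

#### 2.1.3 Objective

The *benefit* of a policy is its expected total utility minus that of taking no action. Let $\mathrm{OPT}$ be the supremum of the benefit over all adaptive policies that respect the budget on every path. A guarantee for the benefit implies the same guarantee for total utility. It is also more informative, since inaction may already earn most of the total when hazards are rare.

We assume known numbers $W$ and $\kappa\ge1$ such that total utility never exceeds $W$ and $\mathrm{OPT}\ge W/\kappa$. Utilities are scaled so that $W=1$.

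## 3 Model Properties

### 3.1 Submodularity and Exogenous Information

**Definition 1.** A function $g$ is *submodular* if $g(x+d)-g(x)\ge g(x'+d)-g(x')$ whenever $x\le x'$ and $d\ge0$.

This is the diminishing-returns definition used by Medal *et al.* (2016).

**Lemma 1.** *The function $h_t$ is nondecreasing and submodular.*

*Proof.* See Appendix A. □

No other property of the transportation problem will be used.

**Definition 2.** A *multi-stage submodular program* consists of a budget as above, an exogenous process $\xi=(\xi_1,\dots,\xi_{T+1})$, and a reward $f(z;\xi)\in[0,1]$. For every $\xi$, the reward is nondecreasing and submodular in $z$, with $f(0;\xi)=0$. A policy chooses $z_t$ after seeing $\xi_1,\dots,\xi_t$ and seeks to maximize $\mathbb E f(z;\xi)$. It can sample the rest of $\xi$ given any prefix, and it can draw unbiased $[0,1]$-valued samples of $f(z;\xi)$.

**Theorem 1.** *Every multi-stage PFPP is equivalent to a multi-stage submodular program: a randomized policy for either one yields a policy of equal value for the other.*

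*Proof.* See Appendix A. □

The planner never sees what would have happened under other actions. The proof shows that the planner can generate these missing outcomes with the correct joint law. From now on we work with Definition 2, write $\mathrm{OPT}$ for its optimal value, and suppress $\xi$ in $f$.

### 3.2 Fractional Policies

For $x\in\mathbb R_+^{\mathcal A}$, let $P(x)$ have independent Poisson entries with means $x_e$. Define $G(x)=\mathbb E_P f(P(x))$, which is still a function of $\xi$.

**Lemma 2.** *For every $\xi$:*

*(i) $\partial_eG(x)$ lies in $[0,1]$ and is nonincreasing in $x$, and $\partial_e^2G\ge-1$.*

*(ii) $\langle\nabla G(x),o\rangle\ge f(o)-G(x)$ for every $o\in\mathbb Z_+^{\mathcal A}$.*

*(iii) $G$ is subadditive, and $G(\lambda x)\ge\lambda G(x)$ for $0\le\lambda\le1$.*

*Moreover, an adapted fractional vector $x$ that respects the budget can be rounded online to an integer vector $z$ that respects the budget, vanishes wherever $x$ does, and satisfies $\mathbb Ef(z)\ge\mathbb EG(x)$.*

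*Proof.* See Appendix A. □

## 4 Solution Methods

We count arithmetic operations, random draws and simulator calls as steps.

**Theorem 2.** *Consider a multi-stage submodular program with a known $\kappa$ such that $\mathrm{OPT}\ge1/\kappa$. Let $0<\varepsilon\le1/2$ and $\Gamma=nTb\kappa/\varepsilon$. There is a randomized policy that respects the budget on every path and has expected reward at least*

$$(1-1/e-\varepsilon)\,\mathrm{OPT}.$$

*Over the whole horizon it takes*

*(a) $\Gamma^{O(1/\varepsilon)}$ steps under per-period budgets;*

*(b) $\Gamma^{O(\varepsilon^{-2}\log(1/\varepsilon)+\log^*\kappa)}$ steps under a total budget.*

*Proof.* See Appendix A. □

**Corollary 1.** *The same guarantee holds for the benefit in the multi-stage PFPP. Each sample of the reward requires simulating the components and solving $2T$ transportation problems.*

*Proof.* Combine Theorem 2 with the construction in the proof of Theorem 1. □

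### 4.1 Sweeps

Append to each $\xi_t$ an independent random seed, with a separate part for every use of randomness. This does not change $\mathrm{OPT}$. Let $\mathcal F_t$ be the information in the enlarged $\xi_1,\dots,\xi_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$.

The policy consists of an ordered list of *sweeps*. A sweep moves through the periods and produces $\mathcal F_t$-measurable output in period $t$. It never reads a later sweep.

In period $t$, a sweep may request an estimate $\widehat{\mathbb E}_tX$. The variable $X$ may depend on $\xi$, on the sweep's own output so far, and on the entire output of earlier sweeps, including their future output. The estimate averages $N$ unbiased samples of $X$. Each sample draws a continuation of the current history, with fresh seeds, and runs the earlier sweeps along it.

A sweep never simulates its own future. The nesting depth is therefore the number of sweeps, whatever the horizon.

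**Lemma 3.** *If samples are bounded by $B$ in absolute value, then $\mathbb E|\widehat{\mathbb E}_tX-\mathbb E_tX|\le B/\sqrt N$. If $N$, the number of requests per sweep and the remaining work per sweep and per sample are $\Gamma^{O(1)}$, then $m$ sweeps can be executed online in $\Gamma^{O(m)}$ steps.*

*Proof.* See Appendix A. □

Algorithm 2 also has a discretization parameter $D$. We call a term *negligible* if it is at most $\Gamma^{O(1)}(N^{-1/2}+D^{-1})$, and we write $\eta$ for any such term. Choosing $N$ and $D$ as large enough fixed powers of $\Gamma$ makes every such term below at most $\varepsilon/\kappa\le\varepsilon\,\mathrm{OPT}$.

### 4.2 The Cost of Exhausting a Total Budget

A policy that spends its budget early may miss a rare and valuable opportunity later. To price this risk, we construct a random variable that bounds the value of future opportunities and has mean $O(\mathrm{OPT})$.

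**Definition 3.** A random variable $M\ge0$ is an *envelope* if

$$\mathbb Ef(z)\le\mathbb E\big[M\,\mathbf 1\{\tau<\infty\}\big]+\eta \tag{1}$$

for every stopping time $\tau\in\{1,\dots,T,\infty\}$ and every adapted integer vector $z$ with $|z|\le b$ and $z_t=0$ for $t<\tau$. The negligible term must be uniform in $\tau$ and $z$.

The constant $M=1$ is an envelope, and its mean is at most $\kappa\,\mathrm{OPT}$. One sweep of Algorithm 1 replaces such a factor by its logarithm. The actions that it records are used only for calculation.

**Algorithm 1.** Improving an envelope $M$ with $\mathbb EM\le\Lambda\,\mathrm{OPT}$, where $1\le\Lambda\le\kappa$.

1. Set $L=\lceil\log_2\Lambda\rceil+1$, $v=0$ and $i=0$.
2. For $t=1,\dots,T$, obtain $\widehat{\mathbb E}_tM$ and repeat the following while $i<L$:
   - Estimate $\mathbb E_t[f(v+\mathbf 1_e)-f(v)]$ for every $e\in\mathcal A_t$.
   - If no estimate reaches $2^i\,\widehat{\mathbb E}_tM/(\Lambda b)$, go to the next period.
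   - Otherwise add $\mathbf 1_e$ to $v$ for an action whose estimate does. If this is the $b$th addition at level $i$, increase $i$ by one.
3. With $v$ and $I$ the final vector and level, define $M'=f(v)+2^IM/\Lambda$.

**Lemma 4.** *The variable $M'$ is an envelope, $M'\le1+4M$, and*

$$\mathbb EM'\le\big(2\lceil\log_2\Lambda\rceil+4\big)\,\mathrm{OPT}.$$

*Consequently, $k=O(\log^*\kappa)$ sweeps produce an envelope with $\mathbb EM\le12\,\mathrm{OPT}$ and $M\le5^k$.*

*Proof.* See Appendix A. □

### 4.3 Greedy Algorithm

Under a total budget, take the final envelope $M$ of Lemma 4 and set

$$\beta=\frac{\ln(24/\varepsilon)}{\varepsilon},\qquad R=\Big\lceil\frac\beta\varepsilon\Big\rceil,\qquad\gamma=e^{-\beta/R},$$

$$\phi(s)=\begin{cases}e^{\beta(s-\varepsilon)},&s\le\varepsilon,\\ 1+\beta(s-\varepsilon),&s>\varepsilon.\end{cases}$$

Under per-period budgets, set $M=0$, $R=\lceil1/\varepsilon\rceil$ and $\gamma=1$ instead. For $r=1,\dots,R+1$, define

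$$w_r=\Big(1+\frac\gamma R\Big)^{r-R-1},\qquad\Psi_r(x)=w_rG(x)-2M\,\phi\Big(\frac{|x|}b-\frac{r-1}R\Big).$$

As $r$ grows, the reward receives more weight and more of the budget is released.

**Algorithm 2.** Multi-stage greedy policy.

1. Set $x^0=0$.
2. Sweep $r=1,\dots,R$ starts from $x=x^{r-1}$. In each period $t$, it repeats the following $D$ times:
   - Estimate $\mathbb E_t\,\partial_e\Psi_r(x)$ for every $e\in\mathcal A_t$.
   - If the largest estimate is positive, add $b_t/(RD)$ to the corresponding entry $x_e$.

   The final vector of the sweep is $x^r$.
3. Under per-period budgets, round $x^R$ by Lemma 2. Under a total budget, keep the first $b$ units of mass of $x^R/(1+\varepsilon)$, in time order, and round those.

In step 2, the entries of $x$ after period $t$ are those of $x^{r-1}$, so the requests have the form allowed in Section 4.1. Every requested variable is linear in the values of $f$, including those inside $M$. Unbiased samples of $f$ therefore suffice.

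**Lemma 5.** *Algorithm 2 satisfies*

$$\mathbb E\Psi_{R+1}(x^R)\ge\Big(1-\big(1+\tfrac\gamma R\big)^{-R}\Big)\mathrm{OPT}-2\phi(0)\,\mathbb EM-\eta.$$

*Proof.* See Appendix A. □

**Remark 1.** Under per-period budgets the proof works for every $R$. Up to a negligible term, one sweep gives $1/2$, two give $5/9$, and three give $37/64$.

## 5 Significance of the Assumptions

**Proposition 1.** *Unless NP = RP, no randomized polynomial-time algorithm achieves $1-1/e+\varepsilon$ for the benefit in the multi-stage PFPP, for any fixed $\varepsilon>0$. This holds even for $T=1$ and $\kappa=1$.*

*Proof.* See Appendix A. □

Section 2 does not allow one component to have both gradual protection and lasting damage. Under per-period budgets this restriction cannot simply be dropped.

**Proposition 2.** *Suppose that failures are permanent and that a component's survival probability in each period is a concave nondecreasing function of its accumulated protection. Under per-period budgets, with period-dependent action sets, no randomized polynomial-time algorithm approximates the benefit within a factor $J^{1-\varepsilon}$, for any fixed $\varepsilon>0$, unless NP = RP. This holds even with deterministic hazards, additive utility and $\kappa=J$.*

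*Proof.* See Appendix A. □

**Remark 2.** Some polynomial dependence on $\kappa$ is unavoidable. Let $b=1$, and let an unannounced hazard strike one fixed facility with probability $1/\kappa$. Suppose that only the simulator reveals which facility this is. An algorithm making $o(\kappa)$ calls almost never sees the hazard, so on some such instance it obtains at most a fraction $1/J+o(1)$ of the optimum.

## 6 Conclusions and Future Work

The $1-1/e$ guarantee for two-stage facility protection extends, up to $\varepsilon$, to the multi-stage models of Section 2. It holds against every adaptive policy, and the exponent of the running time depends only on $\varepsilon$ and, for a total budget, on $\log^*\kappa$.

### 6.1 Discussion

In these models, long horizons, correlated hazards and decision-dependent transitions do not lower the attainable ratio. What can lower it is complementarity between actions, as in Proposition 2, where a facility survives only if all its upgrades are made.

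The results are theoretical. The polynomials are large for small $\varepsilon$, and we report no experiments. Under a total budget the bound is slightly superpolynomial when $\kappa$ grows with the instance.

### 6.2 Future Work

Three questions remain. First, can the term $\log^*\kappa$ be removed? Second, can the running time be made polynomial in $1/\varepsilon$? Third, can the guarantee be extended to unequal action costs, or to protection effects whose laws must be learned from observed damage?

## A Proofs

**Proof of Lemma 1.** Monotonicity is clear. By linear programming duality,

$$h_t(a)=\min_{\pi\le0}\Big\{-\sum_{j\le J}a_j\pi_j+\sum_id_i\max\big(u_{i,J+1},\ \max_{j\le J}(u_{ij}+\pi_j)\big)\Big\}.$$

Thus $h_t$ is concave. Each term in braces satisfies the lattice inequality $g(x\vee x')+g(x\wedge x')\le g(x)+g(x')$ in $(a,\pi)$. Minimizing over $\pi$ preserves this inequality (Topkis, 1998), as one sees by taking the join and meet of two minimizers.

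The increment of $h_t$ in one coordinate is therefore nonincreasing in the other coordinates. By concavity it is also nonincreasing in that coordinate. Adding the coordinates of $d$ one at a time gives Definition 1. □

**Proof of Theorem 1.** *Construction.* Generate each transition of type 2 or 3 by applying the quantile function of its law to an independent uniform variable $U_{ct}$. Let further uniform variables $U'_{ct}$ determine the success of hardening attempts. Let a type 1 component work when a uniform variable $V_{ct}$ is at most $p_{ct}$.

Put $\xi_1=\psi_0$ and $\xi_{t+1}=(\psi_t,U_{\cdot t},U'_{\cdot t})$. For fixed $\xi$ and $V$, take the total utility under $z$ minus the total utility under $0$. Define $f(z;\xi)$ as its expectation over $V$. The monotonicity shown next implies that this difference lies in $[0,1]$, so one draw of $V$ gives the required sample.

*Submodularity.* Fix $\xi$, and let $s_{ct}(z)$ be the period-$t$ capacity of a component of type 2 or 3. The quantile transitions preserve order. For type 2, the earliest successful attempt determines the trajectory, which dominates the trajectory of any other single attempt. For type 3, the latest repair up to period $t$ determines $s_{ct}$ and dominates any earlier repair. In both cases,

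$$s_{ct}(z)=\max\big(s_{ct}(0),\ \max_{e:\,z_e>0}s_{ct}(\mathbf 1_e)\big),$$

which is nondecreasing and submodular. Each $p_{ct}$ has the same properties in $z$, because it is a concave nondecreasing function of a sum of entries.

Let $g(z)$ be the vector of all these capacities and probabilities in period $t$, and let $H(g)$ be the corresponding expected utility. Increasing a capacity changes $H$ by an expected increment of $h_t$. Increasing $p_{ct}$ by $\delta$ changes $H$ by $\delta$ times the expected increment from switching component $c$ on. By Lemma 1, both changes are nonnegative and nonincreasing in $g$. Hence $H$ is nondecreasing and submodular.

For $z\le z'$, put $d=g(z+\mathbf 1_e)-g(z)$ and $d'=g(z'+\mathbf 1_e)-g(z')$. Then $d\ge d'\ge0$, so

$$H(g(z)+d)-H(g(z))\ge H(g(z)+d')-H(g(z))\ge H(g(z')+d')-H(g(z')).$$

Summing over periods shows that $f$ is nondecreasing and submodular.

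*Equivalence.* A protection policy can be run on $\xi$ with $V$ as its private randomness. Its actions up to period $t$ do not depend on $V_{\cdot t}$, so its benefit is $\mathbb Ef(z;\xi)$.

Conversely, a planner can produce $\xi$ while operating the real system. After observing a transition, the planner draws $U_{ct}$ uniformly from the interval of values that generate that transition. The variable $U'_{ct}$ is treated likewise, and is drawn freely if no attempt was made. Given the past, the actions and the hazards, each outcome has probability equal to the length of its interval. The drawn variables are therefore independent and uniform, whatever the actions. By induction on $t$, the resulting $\xi$ has the stated law and reproduces the observed states of types 2 and 3. Running a policy on it gives benefit $\mathbb Ef(z;\xi)$. □

**Proof of Lemma 2.** Differentiating the Poisson law gives $\partial_eG(x)=\mathbb E_P[f(P+\mathbf 1_e)-f(P)]$. Second derivatives are expected second differences. This proves (i), and (iii) follows from (i) and $G(0)=0$. Submodularity gives

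$$f(v+o)-f(v)\le\sum_eo_e\big(f(v+\mathbf 1_e)-f(v)\big).\tag{2}$$

Taking $v=P$ and using monotonicity proves (ii).

To round under a total budget, place intervals of lengths $x_e$ consecutively in $[0,b)$, in time order. Draw an independent uniform point in each unit interval. Let $z_e$ count the points in the interval of $e$. This rule is adapted and feasible. Under per-period budgets, use a separate segment $[0,b_t)$ for each period.

Now fix $\xi$ and $x$. The unit intervals split $x$ into vectors $y$ of mass at most one, and each independently selects action $e$ with probability $y_e$. Given any background $v$, this selection adds

$$\sum_ey_e\big(f(v+\mathbf 1_e)-f(v)\big)$$

in expectation. By (2), adding $P(y)$ contributes no more. Replacing the selections by Poisson vectors one at a time gives $\mathbb Ef(z)\ge\mathbb EG(x)$. □

**Proof of Lemma 3.** Condition on the history and on the seed parts used before a request. Its $N$ samples are then independent, and their mean is the conditional mean of $X$. The variable $X$ does not depend on the remaining seed parts of period $t$, so this mean equals $\mathbb E_tX$. The variance of the average is at most $B^2/N$, which gives the error bound.

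In period $t$, execute the period-$t$ steps of the sweeps in order. This uses only $\mathcal F_t$ and simulation. If $C_r$ bounds the work of running the first $r$ sweeps along a path, then $C_r\le\Gamma^{O(1)}(C_{r-1}+1)$. Hence $C_m=\Gamma^{O(m)}$. □

**Proof of Lemma 4.** We have $\Lambda\le2^{L-1}<2\Lambda$, so $M'\le1+4M$. The sweep makes $\Gamma^{O(1)}$ requests. By Lemma 3, replacing its estimates by their exact values in the inequalities below costs only a negligible amount.

*The mean.* The additions at each level form a feasible policy. By subadditivity,

$$\mathbb Ef(v)\le L\cdot\mathrm{OPT}.$$

Also, $f(v)$ is the sum of the marginal rewards of the additions. An addition in period $t$ at level $i$ is $\mathcal F_t$-measurable, and its conditional expected marginal reward is at least $2^i\,\mathbb E_tM/(\Lambda b)$, up to estimation error. Every level below $I$ has exactly $b$ additions. The tower property gives

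$$\mathbb Ef(v)\ge\mathbb E\Big[\frac M\Lambda\sum_{i<I}2^i\Big]-\eta=\frac{\mathbb E[(2^I-1)M]}\Lambda-\eta.$$

Therefore

$$\mathbb EM'\le2\,\mathbb Ef(v)+\frac{\mathbb EM}\Lambda+\eta\le(2L+2)\,\mathrm{OPT},$$

which is the stated bound.

*The envelope property.* Take $\tau$ and $z$ as in Definition 3. Let $\rho$ be the period in which level $L$ is reached, with $\rho=\infty$ if it never is. Split $z=z'+z''$ into its parts before $\rho$ and from $\rho$ onward. Then $f(z)\le f(z')+f(z'')$. Applying (1) at the stopping time $\max(\tau,\rho)$ gives

$$\mathbb Ef(z'')\le\mathbb E\big[M\,\mathbf 1\{\tau<\infty,\ I=L\}\big]+\eta.\tag{3}$$

Let $v^t$ and $i_t$ be the vector and level at the end of period $t$. Use (2), the inequality $v^t\le v$, and the fact that $z'=0$ when $\tau=\infty$. These give

$$f(z')\le\mathbf 1\{\tau<\infty\}f(v)+\sum_t\sum_{e\in\mathcal A_t}z'_e\big(f(v^t+\mathbf 1_e)-f(v^t)\big).$$

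For $t<\rho$, the period ended because every estimated marginal reward was below $2^{i_t}\,\widehat{\mathbb E}_tM/(\Lambda b)$. Since $z'_t$ and $i_t$ are $\mathcal F_t$-measurable, the double sum has expectation at most

$$\mathbb E\Big[\sum_t|z'_t|\frac{2^{i_t}M}{\Lambda b}\Big]+\eta\le\mathbb E\Big[\mathbf 1\{\tau<\infty\}\frac{2^{\min(I,L-1)}M}\Lambda\Big]+\eta.\tag{4}$$

Finally, $2^{\min(I,L-1)}/\Lambda+\mathbf 1\{I=L\}\le2^I/\Lambda$, because $2^{L-1}\ge\Lambda$. Combining this with (3) and (4) proves (1) for $M'$.

*Iteration.* Start with $M=1$ and $\Lambda=\kappa$, and repeat while $\Lambda>12$. The map $\Lambda\mapsto2\lceil\log_2\Lambda\rceil+4$ takes integer values and strictly decreases every $\Lambda>12$. Above an absolute constant, two applications give less than $\log_2\Lambda$. The process therefore ends after $k=O(\log^*\kappa)$ sweeps.

Induction gives $M\le5^k=\Gamma^{O(1)}$, and the same bound holds for samples of $M$. Each sweep adds one negligible term to (1), so their sum is negligible. □

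**Proof of Lemma 5.** Let $o$ be any feasible policy and $Z=\mathbb Ef(o)$. Put

$$s_r=\frac{|x^r|}b-\frac{r-1}R.$$

The function $\phi$ is convex, with $0\le\phi'\le\beta$, and $\phi'$ is $\beta^2$-Lipschitz. By Lemma 2 and $M\le 5^k$, the gradient of $\Psi_r$ is nonincreasing in $x$. Its entries, their samples and their coordinatewise Lipschitz constants are bounded by $\Gamma^{O(1)}$.

*Progress during a sweep.* Consider one of the $D$ steps in period $t$ of sweep $r$, taken from the current vector $x$. Apart from estimation and second-order errors, it increases $\mathbb E\Psi_r$ by at least

$$\frac{b_t}{RD}\,\mathbb E\max\Big(0,\ \max_{e\in\mathcal A_t}\mathbb E_t\,\partial_e\Psi_r(x)\Big)\ \ge\ \frac\gamma{RD}\,\mathbb E\sum_{e\in\mathcal A_t}o_e\,\partial_e\Psi_r(x)\ \ge\ \frac\gamma{RD}\,\mathbb E\sum_{e\in\mathcal A_t}o_e\,\partial_e\Psi_r(x^r).$$

The first inequality holds because $o_t$ is $\mathcal F_t$-measurable and $\gamma|o_t|\le b_t$. The second holds because $x\le x^r$ on every path. This second inequality is what allows a sweep to ignore its own future.

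The expected error in one step is $\Gamma^{O(1)}(D^{-1}N^{-1/2}+D^{-2})$, so the error over all $TD$ steps is negligible. Sum over the steps, and use Lemma 2(ii) and $|o|\le b$:

$$\mathbb E\Psi_r(x^r)-\mathbb E\Psi_r(x^{r-1})\ge\frac\gamma R\Big(w_r\big(Z-\mathbb EG(x^r)\big)-2\,\mathbb E[M\phi'(s_r)]\Big)-\eta.\tag{5}$$

*Progress between sweeps.* We have $w_{r+1}-w_r=\gamma w_r/R$. Under a total budget,

$$\phi(s)-\phi(s-1/R)\ge\frac1R\,\phi'(s-1/R)\ge\frac\gamma R\,\phi'(s).$$

Under per-period budgets, $M=0$. In both cases,

$$\mathbb E\Psi_{r+1}(x^r)-\mathbb E\Psi_r(x^r)\ge\frac\gamma R\Big(w_r\,\mathbb EG(x^r)+2\,\mathbb E[M\phi'(s_r)]\Big).\tag{6}$$

Adding (5) and (6) gives

$$\mathbb E\Psi_{r+1}(x^r)-\mathbb E\Psi_r(x^{r-1})\ge(w_{r+1}-w_r)Z-\eta.$$

Sum over $r$, use $w_{R+1}=1$ and $\Psi_1(0)=-2M\phi(0)$, and take the supremum over $o$. □

**Proof of Theorem 2.** In both cases $\gamma\ge1-\varepsilon$ and $R\ge1/\varepsilon$. Since $\ln(1+y)\ge y-y^2/2$ for $y\ge0$,

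$$(1+\gamma/R)^{-R}\le e^{-1+3\varepsilon/2}\le1/e+\varepsilon.\tag{7}$$

*(a)* Each sweep adds at most $b_t/R$ in period $t$, so $x^R$ respects the budgets. Here $\Psi_{R+1}=G$. Lemmas 2 and 5 and (7) give expected reward at least $(1-1/e-\varepsilon)\mathrm{OPT}-\eta$.

*(b)* Let $u=|x^R|/b$, which is at most $T$. Cut $x^R/(1+\varepsilon)$, in time order, into blocks $y^0,y^1,\dots$ of mass $b$, the last possibly smaller. Every block is adapted. The policy rounds $y^0$, so it respects the budget.

For $i\ge1$, block $y^i$ vanishes before the first period in which the cumulative mass exceeds $ib$. That period is a stopping time, and it is finite exactly when $u>i(1+\varepsilon)$. Apply the rounding of Lemma 2 to $y^i$, and then apply (1):

$$\mathbb EG(y^i)\le\mathbb E\big[M\,\mathbf 1\{u>i(1+\varepsilon)\}\big]+\eta.$$

The number of integers $i\ge1$ with $i(1+\varepsilon)<u$ is at most $\phi(u-1)$. Indeed, it is zero if $u\le1+\varepsilon$, and otherwise it is at most $u/(1+\varepsilon)\le1+\beta(u-1-\varepsilon)$. There are at most $T$ nonzero blocks, so Lemma 2(iii) gives

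$$\mathbb EG(y^0)\ge\frac{\mathbb EG(x^R)}{1+\varepsilon}-\mathbb E[M\phi(u-1)]-\eta\ge\frac{\mathbb E\Psi_{R+1}(x^R)}{1+\varepsilon}-\eta.$$

Since $\phi(0)=\varepsilon/24$ and $\mathbb EM\le12\,\mathrm{OPT}$, Lemma 5 and (7) bound the last expression below by

$$\frac{1-1/e-2\varepsilon}{1+\varepsilon}\,\mathrm{OPT}-\eta\ge(1-1/e-4\varepsilon)\,\mathrm{OPT}.$$

Rounding $y^0$ loses nothing, by Lemma 2.

In both cases, running the policy with $\varepsilon/4$ gives the stated ratio. It uses $R$ sweeps in case (a) and $R+O(\log^*\kappa)$ sweeps in case (b). Lemma 3 gives the running times. □

**Proof of Proposition 1.** For each fixed $\delta>0$, it is NP-hard to distinguish set systems that can be covered by $b$ sets from those in which any $b$ sets cover at most a fraction $1-1/e+\delta$ of the elements (Feige, 1998).

For each set $S_j$, create a facility with one type 1 component of unit capacity. Let the hazard $\psi$ be a uniformly random element, and put $p_j(y)=\min(y,1)\,\mathbf 1\{\psi\in S_j\}$. One unit of demand has utility 1 at every facility and 0 at the dummy. The benefit of a plan is the fraction of elements that it covers.

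In the coverable case, $\kappa=1$ is valid. Take $\delta=\varepsilon/2$. An algorithm with the stated ratio then finds a plan covering more than $1-1/e+\delta$ with probability at least $\varepsilon/2$. In the other case no such plan exists. Hence NP = RP. □

**Proof of Proposition 2.** Take a graph with $J$ vertices, none isolated, and create a facility for each vertex. For each edge, create a hazard-free period with budget one in which only the edge's two endpoints can receive protection.

Append $\lceil2J\ln J\rceil$ periods with no budget. In each of them, a working facility $j$ survives with probability $\min(1,y_j/\deg j)$. The total utility is the number of survivors in the last period. Taking no action earns zero.

The facilities with $y_j=\deg j$ form an independent set and survive surely. Every independent set can be protected in this way, so $\mathrm{OPT}$ is at least the independence number and $\kappa=J$ is valid. Each other facility survives with probability at most $(1-1/J)^{2J\ln J}\le J^{-2}$.

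Thus, before scaling, the benefit of a policy exceeds the expected size of its independent set by at most $1/J$. Repeated runs of a $J^{1-\varepsilon}$-approximation would find an $O(J^{1-\varepsilon})$-approximate maximum independent set with high probability. Approximating that problem within $J^{1-\varepsilon/2}$ is NP-hard (Zuckerman, 2007), so NP = RP. □
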